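\documentclass{article}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Worst-Case Cost of Matching GMRES by Inner Product Acceleration of the Preconditioned Richardson Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Variants of Anderson acceleration and nonlinear GMRES compute their combination coefficients from inner products of residuals. We ask whether any such rule can deliver the accuracy of full GMRES at a lower cost. We consider, in exact arithmetic, all methods that build vectors from the initial residual by linear combinations and products with the preconditioned matrix, and that observe these vectors through inner products. The methods may be adaptive and randomized. We prove that, in the worst case over systems of sufficiently large order, exactly $k(k+3)/2$ inner products are needed to come within any fixed factor of the $k$th GMRES residual norm. Additional matrix-vector products do not reduce this number. With $\sigma$ stored vectors, more than $k^2/(2\sigma)$ products are necessary, and $k^2/(2(\sigma-3))+2k$ are sufficient if $\sigma\ge4$. In particular, a window of depth $m$ needs more than $k^2/(4m+4)$ steps, whichever least-squares problem it solves. Up to logarithmic factors, the lower bounds persist for matrices with condition number at most two, even if the method only has to halve the residual while GMRES reaches a prescribed tolerance. Products with the transpose and random auxiliary vectors are not covered.
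\end{abstract}

\section{Introduction}

Anderson acceleration (AA) \cite{anderson} and nonlinear GMRES (NGMRES) \cite{washio} speed up a fixed-point iteration by recombining recent iterates with weights taken from a small least-squares problem. On a linear system, both are closely tied to GMRES \cite{saadschultz} when the whole history is kept \cite{walkerni,greifhe}. In practice, only a window of depth $m$ is kept, and recent work explores other choices of the least-squares problem \cite{he,herebholz,adler}. In this work, we determine how much such choices can achieve in the worst case.

Let $A,P\in\mathbb{R}^{n\times n}$ be invertible. To solve $Ax=b$, we accelerate the preconditioned Richardson iteration
\begin{equation}\label{eq:rich}
q(x)=x+P(b-Ax).
\end{equation}
Following He \cite{he}, we call $\bar r=Ax-b$ the {\bf classical residual} and $r=P\bar r$ the {\bf preconditioned residual}. We write
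\[
M=AP,\qquad B=I-PA,\qquad H=I-AP.
\]
At step $k$, right-preconditioned GMRES has the classical residual $\bar r_k^{Gr}$ and left-preconditioned GMRES has the preconditioned residual $r_k^{Gl}$, where
\[
\|\bar r_k^{Gr}\|=\min_{\pi}\|\pi(M)\bar r_0\|,\qquad
\|r_k^{Gl}\|=\min_{\pi}\|P\pi(M)\bar r_0\|.
\]
Both minima are over polynomials of degree at most $k$ with $\pi(0)=1$. Throughout, $\|\cdot\|$ is the 2-norm and $\kappa(\cdot)$ is the corresponding condition number.

He \cite{he} studies five methods, named AA, AAg, AAr, NGMRES and NGMRESr. In the absence of stagnation, full NGMRES and full NGMRESr reproduce right- and left-preconditioned GMRES, respectively. Depth one is enough if the relevant preconditioned matrix is symmetric or shifted skew-symmetric. For other matrices, one may hope that a better least-squares problem would make a short window nearly as good as GMRES, perhaps at the price of a constant factor in the residual and in the number of steps.

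The theory of short recurrences does not exclude this. The Faber--Manteuffel theorem \cite{fm,liesen} concerns exact optimality at every step, obtained by a recurrence of one prescribed form. Other forms of recurrence apply to more matrices \cite{barth,bmv}. Lower bounds on matrix-vector products alone, such as those in \cite{chen}, also apply to GMRES and so cannot separate it from a windowed method.

We instead count inner products, for a class of methods that places no restriction on how the coefficients are computed from them (Definition \ref{def:method}). All results are in exact arithmetic. The lower bounds are worst-case statements, and the order of the hard system grows with the number of products allowed. Our contributions are as follows.
\begin{itemize}
\item We prove that $k(k+3)/2$ inner products are necessary to reach a residual norm of at most $C\|\bar r_k^{Gr}\|$, for any fixed $C\ge1$ and any fixed positive probability of success. The same number suffices to compute the GMRES iterate exactly. The hard systems satisfy $\|B\|<1$ and have polynomially bounded condition numbers. The analogous result holds for $r_k^{Gl}$, with $\|H\|<1$.
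\item We show that a method holding $\sigma$ vectors needs more than $k^2/(2\sigma)$ products for this task. The bound, including its constant, is asymptotically attained for $1\ll\sigma\ll k$. A window of depth $m$ needs more than $k^2/(4m+4)$ steps under every coefficient rule in the class.
\item For $P=I$ and $k$ at least a constant times $\ln^2(k/\varepsilon)$, we find systems with $\kappa(A)\le2$ on which $k$ steps of GMRES reduce the residual by the factor $\varepsilon$, while halving it requires order $k^2/\ln^3(k/\varepsilon)$ inner products.
\item For deterministic methods, we extend these bounds to arbitrary auxiliary vectors, such as shadow residuals or the rows of a sketch.
\end{itemize}
The standard Arnoldi implementation of GMRES evaluates $k(k+3)/2+1$ inner products and norms in $k$ steps. It is therefore within one inner product of optimal in this class, even among approximate methods.

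The proofs rest on a sharp lower bound for least-squares problems whose Gram matrix is accessed through linear measurements. The closest earlier results that we know are the following. Rabin \cite{rabin} showed that solving a system of order $d$ exactly and deterministically takes at least about $d^2/2$ scalar products with its rows. Braverman, Hazan, Simchowitz and Woodworth \cite{braverman} used Wishart matrices to prove randomized, approximate lower bounds that are essentially linear in $d$ for matrix-vector queries. Their argument conditions on whole matrix-vector products and does not give a quadratic bound for scalar queries. Scalar queries of the form $u^TGv$ are studied in \cite{rwz}, with lower bounds from communication complexity. The idea that a determinant remains dispersed after few queries appears in the work of Rademacher and Vempala \cite{rv}. Our new step is to use a Wishart density that is barely integrable at the boundary of the positive definite cone. Under this density, even one missing measurement leaves the order of magnitude of the determinant undetermined.

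Section \ref{sec:model} defines the class of methods and gives the upper bounds. Section \ref{sec:ls} treats the least-squares problem. Section \ref{sec:lower} derives the lower bounds for linear systems, and section \ref{sec:con} concludes.

\section{AA and NGMRES as inner product methods}\label{sec:model}

We first describe the operations that AA, NGMRES and their variants have in common. We then show how GMRES can be carried out with these operations and few vectors.

\subsection{The class of methods}

\begin{definition}\label{def:method}
An \emph{inner product method} holds a list of vectors, which initially consists of $\bar r_0$. It may repeatedly
\begin{enumerate}
\item append a linear combination of held vectors, or discard a vector;
\item append the \emph{product} $My$ of a held vector $y$;
\item evaluate the \emph{classical inner product} $y^Ty'$ or the \emph{preconditioned inner product} $(Py)^T(Py')$ of two held vectors, which may coincide.
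\end{enumerate}
Finally, it selects a held vector $y$ and returns $x=x_0+Py$. All decisions and coefficients are Borel functions of the values obtained so far and of a random seed that is independent of the system. Storage of scalars and computation with scalars are free.
\end{definition}

Bounds on the number of products, inner products or held vectors are understood to hold in every run. After at most $T$ products, the returned residual is
\begin{equation}\label{eq:respoly}
\bar r=\bar r_0+My=\pi(M)\bar r_0,\qquad \pi(0)=1,\quad \deg\pi\le T+1,
\end{equation}
and $\pi$ is determined by the seed and the observed values. The class contains restarted and truncated GMRES, adaptive polynomial preconditioning, and BiCGSTAB with shadow residual $\bar r_0$.

\begin{example}\label{ex:window}
Let $m_j=\min\{m,j\}$. By a \emph{windowed acceleration of depth $m$} we mean an iteration
\[
x_{j+1}=\sum_{i=0}^{m_j}\left(\mu_i^{(j)}x_{j-i}+\nu_i^{(j)}q(x_{j-i})\right),\qquad
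\sum_{i=0}^{m_j}\left(\mu_i^{(j)}+\nu_i^{(j)}\right)=1.
\]
The coefficients may depend in any Borel way on a random seed, on the Gram matrices of the classical and of the preconditioned residuals of these $2m_j+2$ points, and on all such Gram matrices from earlier steps. This search space goes back to Grcar \cite{grcar}. The definition includes the five methods of \cite{he}, with or without damping, regularization, restarts, or adaptive depth bounded by $m$.

The classical residuals in the window are $\bar r_{j-i}$ and $H\bar r_{j-i}$. For $j\ge1$, the vector $\bar r_j$ is a known combination of the residuals in the previous window, so only $H\bar r_j$ is new. Hence $N$ steps form an inner product method with $N$ products and at most $(2m+2)N+1$ inner products of each kind.
\end{example}

A similar count applies to any method with limited memory.

\begin{lemma}\label{lem:count}
Suppose that an inner product method holds at most $\sigma$ vectors at a time and uses at most $T$ products. Then it can be rewritten, with the same output, to evaluate at most $\sigma T+1$ inner products of each kind.
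\end{lemma}
\begin{proof}
Maintain both Gram matrices of the held vectors. Initially, each has one entry. A linear combination changes them by a scalar computation, and a product adds at most $\sigma$ distinct entries to each. Every inner product requested by the original method can be read from these matrices.
\end{proof}

\subsection{GMRES with few stored vectors}

Algorithm \ref{alg:pass} assembles the normal equations for GMRES in several passes over the vectors $y_i=M^i\bar r_0$. It is elementary and, since it uses the power basis, not numerically stable. Its purpose is to show that the lower bounds are sharp.

\begin{algorithm}[H]
\caption{The $k$th GMRES iterate with $\sigma$ vectors}\label{alg:pass}
\begin{algorithmic}[1]
\STATE \textbf{input:} $y_0=\bar r_0$, $k\ge1$, $\sigma\ge4$; set $s=\sigma-3$
\FOR{$j=0,1,\dots,\lceil k/s\rceil-1$}
\STATE starting from $y_{js}$, generate $y_{js+1},\dots,y_k$ and keep the first $s$ of them (all of them, if there are fewer) as the current block
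\STATE when $y_i$ is generated, evaluate $y_i^Ty_l$ for each $y_l$ in the current block with $l\le i$; if $j=0$, also evaluate $y_i^Ty_0$
\ENDFOR
\STATE solve $\sum_{l=1}^k(y_i^Ty_l)c_l=-y_i^Ty_0$, $i=1,\dots,k$
\STATE form $y=\sum_{l=1}^kc_lM^{l-1}y_0$ by Horner's rule
\STATE \textbf{output:} $x_0+Py$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg:pass} returns the $k$th iterate of right-preconditioned GMRES. It holds at most $\sigma$ vectors, evaluates $k(k+3)/2$ inner products, and uses at most
\[
\frac{k^2}{2(\sigma-3)}+2k
\]
products. With preconditioned inner products, it returns the $k$th iterate of left-preconditioned GMRES at the same cost.
\end{theorem}
\begin{proof}
Any solution of the normal equations minimizes $\|y_0+\sum_lc_ly_l\|$. These equations have $k(k+1)/2+k$ distinct entries, each evaluated once. During a pass, the algorithm holds $y_0$, the block, and two vectors for the running product. The passes use $\sum_j(k-js)\le k+k^2/(2s)$ products. Horner's rule uses $k-1$ products and four vectors. The preconditioned case is identical, with the norm $\|P\cdot\|$.
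\end{proof}

\section{Least-squares problems with an incomplete Gram matrix}\label{sec:ls}

Let $d=k+1\ge2$, and let $D=d(d+1)/2$ be the dimension of the space of real symmetric $d\times d$ matrices. Note that $D-1=k(k+3)/2$. For a positive definite $G$ and a nonzero $a\in\mathbb{R}^d$, define
\begin{equation}\label{eq:theta}
\theta_a(G)=\min_{a^Tp=1}p^TGp=\frac1{a^TG^{-1}a}.
\end{equation}
A \emph{measurement} of $G$ is a number $\tr(UG)$ for a chosen matrix $U$. A \emph{procedure} chooses its measurements and its output as Borel functions of the earlier measurements and of an independent random seed. We write $X\preceq Y$ if $Y-X$ is positive semidefinite.

\begin{theorem}\label{thm:ls}
For every $\delta\in(0,1)$ there is a constant $\gamma=\gamma(\delta)>0$ with the following property. Let $k\ge1$, $C\ge1$ and $0\ne a\in\mathbb{R}^{k+1}$. Consider a procedure that takes fewer than $k(k+3)/2$ measurements and returns a vector $p$ with $a^Tp=1$. Then there is a set of positive Lebesgue measure of symmetric matrices $G$ for which
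\[
(2Ck)^{-\gamma}I\preceq G\preceq I
\qquad\text{and}\qquad
\Pr\left[p^TGp\le C\theta_a(G)\right]\le\delta.
\]
\end{theorem}

We first explain the idea of the proof. For a small $\alpha\in(0,1/2]$, we draw $G$ from the density proportional to
\begin{equation}\label{eq:density}
(\det G)^{\alpha-1}e^{-\tr G}
\end{equation}
on the positive definite cone. This is a Wishart distribution with $d-1+2\alpha$ degrees of freedom. If $p$ is nearly optimal, the one further measurement $p^TGp$ reveals the order of magnitude of $\theta_a(G)$, and therefore that of $\det G$. However, $D-1$ measurements only locate $G$ on a line. Every line leaves the cone, and the conditional distribution is spread over many scales of distance to the boundary. The two lemmas below make these statements precise.

\begin{lemma}\label{lem:wishart}
Let $G$ have density \eqref{eq:density}, and let $\|a\|=1$.
\begin{enumerate}
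\item[(a)] The variance of $\ln\det G-\ln\theta_a(G)$ is at most $2\ln k+9$.
\item[(b)] With probability at least $1/2$, all eigenvalues of $G$ lie in the interval $[16^{-1/\alpha}/(64d),\,4d^2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The distribution is invariant under orthogonal similarity, so we may take $a$ to be the last coordinate vector. We use the Bartlett decomposition \cite{muirhead}. The Cholesky factorization $G=R^TR$, with $R$ upper triangular, has Jacobian $2^d\prod_{i=1}^dR_{ii}^{d+1-i}$. Substituting into \eqref{eq:density} shows that the density is integrable and that the entries of $R$ are independent. For $i<j$, the entry $R_{ij}$ is normal with mean zero and variance $1/2$. The variable $R_{ii}^2$ has the gamma distribution with shape $\alpha+(d-i)/2$ and scale one. Moreover,
\[
\theta_a(G)=R_{dd}^2,\qquad \det G=\prod_{i=1}^dR_{ii}^2.
\]

The logarithm of a gamma variable of shape $\beta$ has variance $\sum_{j\ge0}(\beta+j)^{-2}\le\beta^{-1}+\beta^{-2}$. Thus, the variance in (a) is at most
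\[
\sum_{i=1}^k\left(\frac2i+\frac4{i^2}\right)\le2\ln k+9.
\]

For (b), the mean of $\tr G$ is $d\alpha+d(d-1)/2\le d^2/2$, so $\Pr[\tr G>4d^2]\le1/8$. Next, $\Pr[\theta_a(G)<t]\le t^\alpha/\Gamma(1+\alpha)\le2t^\alpha$, which equals $1/8$ at $t=16^{-1/\alpha}$. Let $u$ be a unit eigenvector for the smallest eigenvalue of $G$. Up to sign, $u$ is uniform on the sphere, and hence $\Pr[|a^Tu|<t]\le t\sqrt d$. This equals $1/8$ at $t=1/(8\sqrt d)$. Finally, \eqref{eq:theta} gives $\lambda_{\min}(G)\ge(a^Tu)^2\theta_a(G)$. The eigenvalue bounds therefore hold outside an event of probability at most $3/8$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $G$ have density \eqref{eq:density}. If a procedure takes at most $D-1$ measurements and returns an interval $J$ of fixed length $w$, then
\[
\Pr[\ln\det G\in J]\le6\alpha(w+1).
\]
\end{lemma}
\begin{proof}
By conditioning on the seed, we may assume that the procedure is deterministic. We proceed in three steps.

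\emph{Step 1: reduction to a line.} Symmetrize each measurement matrix and orthonormalize it against its predecessors in the Frobenius inner product. If it lies in their span, replace it by a new direction, obtained from a fixed basis by the Gram--Schmidt process. No information is lost. Adding further directions in the same way, we obtain an orthonormal basis $U_1,\dots,U_D$. Here $U_i$ is a Borel function of $\xi_1,\dots,\xi_{i-1}$, where $\xi_j=\tr(U_jG)$, and $J$ is a function of $\xi_1,\dots,\xi_{D-1}$.

The map $G\mapsto\xi$ is a bijection onto $\mathbb{R}^D$, with inverse $\xi\mapsto\sum_i\xi_iU_i$. It preserves Lebesgue measure. Indeed, for a nonnegative Borel function $\Phi$,
\[
\int\Phi(G)\,dG=\int_{\mathbb{R}}\int_{U_1^\perp}\Phi(\xi_1U_1+G')\,dG'\,d\xi_1.
\]
For fixed $\xi_1$, the direction $U_2$ is fixed, so the inner integral splits in the same way, and so on.

Consequently, for almost every observed value of $(\xi_1,\dots,\xi_{D-1})$, we have $G=G_0+\tau U$ with $G_0$ and $U\ne0$ fixed, and $\tau=\xi_D$ has a conditional probability density
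\[
f(\tau)\propto\det(G_0+\tau U)^{\alpha-1}e^{-\tau\tr U}.
\]
Its domain is the open interval $\mathcal I$ on which $G_0+\tau U$ is positive definite. Since $U\ne0$, this interval has at least one finite endpoint. It is enough to prove the bound for such a density and a fixed $J$.

\emph{Step 2: the distance to the boundary.} The polynomial $\det(G_0+\tau U)$ has only real zeros, because the symmetric pencil contains a positive definite matrix. Its logarithm is therefore concave on $\mathcal I$, and $f$ is log-convex. Also, $f$ tends to infinity at a finite endpoint. If both endpoints are finite, split $\mathcal I$ at a minimum of $f$. If one endpoint is infinite, log-convexity and integrability force $f$ to be nonincreasing toward it. In either case, $\mathcal I$ consists of at most two pieces, on each of which $f$ is a nonincreasing function of the distance $t$ from a finite endpoint.

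Condition further on one piece, and now write $f(t)$, $0<t<t_*\le\infty$, for the resulting probability density. On this piece the determinant equals $t\,h(t)$, where the polynomial $h$ is positive and has no nonreal zeros. Hence $\ln h$ is concave, and
\[
F(t)=t^{1-\alpha}f(t)\propto h(t)^{\alpha-1}e^{\pm t\tr U}
\]
is log-convex. Since $f'\le0$, we have $(\ln F)'(t)\le1/t$. For $0<s<t$, the tangent line inequality yields
\[
\ln F(s)\ge\ln F(t)-(t-s)(\ln F)'(t)\ge\ln F(t)-1.
\]
It follows that
\[
1\ge\int_0^ts^{\alpha-1}F(s)\,ds\ge\frac{t^\alpha F(t)}{e\alpha}=\frac{tf(t)}{e\alpha}.
\]
Thus, the density of $\ln t$ is at most $e\alpha$.

\emph{Step 3: the determinant.} Let $\varphi(t)=\ln t+\ln h(t)$ be the logarithm of the determinant. Then $\varphi''(t)\le-1/t^2$. Take $t_1<t_2$ and set $z=t_2/t_1$. If $\varphi$ is nondecreasing on $[t_1,t_2]$, then $\varphi'(t)\ge1/t-1/t_2$ there, so
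\[
\varphi(t_2)-\varphi(t_1)\ge\ln z-1.
\]
If $\varphi$ is nonincreasing on $[t_1,t_2]$, then $-\varphi'(t)\ge1/t_1-1/t$ there. Using $z\ge2\ln z$, we get
\[
\varphi(t_1)-\varphi(t_2)\ge z-1-\ln z\ge\ln z-1.
\]
The concave function $\varphi$ has at most two intervals of monotonicity. On each of them, the condition $\varphi(t)\in J$ confines $\ln t$ to an interval of length at most $w+1$. By Step 2, its probability is at most $2e\alpha(w+1)\le6\alpha(w+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ls}]
Rescaling $a$ and $p$, we may assume $\|a\|=1$. Set
\[
\eta=2\sqrt{\frac{2\ln k+9}{\delta}},\qquad w=\ln C+2\eta,\qquad \alpha=\frac{\delta}{24(w+1)}.
\]
Draw $G$ from \eqref{eq:density} and apply the procedure to $G/(4d^2)$. The event $p^TGp\le C\theta_a(G)$, which we call success, is unaffected by this scaling. The procedure takes at most $D-2$ measurements, and we add the measurement $\ell=p^TGp$.

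Let $Z=\ln\det G-\ln\theta_a(G)$, and let $\bar Z$ be its mean. By Lemma \ref{lem:wishart}(a) and Chebyshev's inequality, $\Pr[|Z-\bar Z|>\eta]\le\delta/4$. Success implies $\ell/C\le\theta_a(G)\le\ell$. If, in addition, $|Z-\bar Z|\le\eta$, then
\[
\ln\det G\in\left[\ln\ell-\ln C+\bar Z-\eta,\ \ln\ell+\bar Z+\eta\right].
\]
This interval has length $w$ and is computed from at most $D-1$ measurements. By Lemma \ref{lem:line}, the probability of success is at most $\delta/4+6\alpha(w+1)=\delta/2$.

Conditioned on the event in Lemma \ref{lem:wishart}(b), the probability of success is at most $\delta$. This is an average over $G$ of the probability of success over the seed. The latter is therefore at most $\delta$ on a subset of that event of positive measure. On this subset, the eigenvalues of $G/(4d^2)$ lie in $[16^{-1/\alpha}/(256d^3),1]$. Finally, $1/\alpha$ is at most a constant depending on $\delta$ times $\ln(2Ck)$. Hence $256d^3\,16^{1/\alpha}\le(2Ck)^\gamma$ for a suitable $\gamma(\delta)$.
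\end{proof}

\section{Lower bounds for accelerated Richardson iteration}\label{sec:lower}

We now construct linear systems on which every inner product reveals at most one measurement of a matrix $G$, and on which GMRES solves \eqref{eq:theta}. The freedom to prescribe a Krylov sequence is familiar from the work of Greenbaum, Pt\'ak and Strako\v s \cite{gps}. In this section, coordinates are numbered from zero, $e_i$ is the $i$th coordinate vector, and $x_0=0$.

\subsection{Contractive case}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is a constant $\gamma'=\gamma'(\delta)$ with the following property. Let $k\ge1$, $T\ge0$, $C\ge1$ and $n\ge\max\{k,T\}+2$. Consider an inner product method that uses at most $T$ products, fewer than $k(k+3)/2$ classical inner products, and any number of preconditioned inner products. Then there are $A,P\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$ with
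\[
\|B\|<1,\qquad \kappa(A),\,\kappa(P)\le(2Cn)^{\gamma'},
\]
for which the returned classical residual $\bar r$ satisfies
\begin{equation}\label{eq:fail}
\Pr\left[\|\bar r\|\le C\|\bar r_k^{Gr}\|\right]\le\delta.
\end{equation}
The same holds when the two kinds of inner products are interchanged and $B,\bar r,\bar r_k^{Gr}$ are replaced by $H,r,r_k^{Gl}$.
\end{theorem}
\begin{proof}
Let $S$ be the nilpotent shift on $\mathbb{R}^n$, so that $Se_i=e_{i+1}$ for $i<n-1$ and $Se_{n-1}=0$. Set $\rho=2^{-1/n}$ and $\omega=16nC^2$. For a positive definite $G\preceq I$ of order $k+1$, define $W=\diag(G,\omega I)\in\mathbb{R}^{n\times n}$ and
\[
P=W^{-1/2},\qquad A=W^{1/2}(I-\rho S),\qquad b=-W^{1/2}e_0.
\]
Then $B=\rho S$, so $\|B\|<1$. Also, $\bar r_0=W^{1/2}e_0$ and $M=W^{1/2}(I-\rho S)W^{-1/2}$.

Every held vector has the form $y=W^{1/2}z$, and a product acts by $z\mapsto(I-\rho S)z$. Thus, $z$ can be computed from the seed and the observed values without knowledge of $G$. A preconditioned inner product equals $z^Tz'$ and needs no measurement. A classical inner product equals $z^TWz'$, which is one measurement of $G$ plus a known number. The method can therefore be simulated with fewer than $k(k+3)/2$ measurements.

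For a polynomial $\pi$ of degree less than $n$, the entries of $z=\pi(I-\rho S)e_0$ are determined by $\pi(1-t)=\sum_i\rho^{-i}z_it^i$. The condition $\pi(0)=1$ becomes $\sum_i\rho^{-i}z_i=1$. Split $z=(u,v)$ and $(\rho^{-i})_{i=0}^{n-1}=(a,\tilde a)$ after the first $k+1$ entries. Then
\begin{equation}\label{eq:split}
a^Tu+\tilde a^Tv=1,\qquad \|\pi(M)\bar r_0\|^2=u^TGu+\omega\|v\|^2,\qquad \|\tilde a\|\le2\sqrt n.
\end{equation}
Polynomials of degree at most $k$ correspond exactly to $v=0$. Hence
\[
\|\bar r_k^{Gr}\|^2=\theta_a(G)\le e_0^TGe_0\le1.
\]

By \eqref{eq:respoly}, formula \eqref{eq:split} applies to the returned residual. We let the simulating procedure return $p=u/(a^Tu)$ if $a^Tu\ne0$, and $p=e_0$ otherwise. Suppose that $\|\bar r\|\le C\|\bar r_k^{Gr}\|$. Then $\omega\|v\|^2\le C^2$, so $|\tilde a^Tv|\le1/2$ and $a^Tu\ge1/2$. It follows that
\[
p^TGp\le4u^TGu\le4C^2\theta_a(G).
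\]
Theorem \ref{thm:ls}, with $4C^2$ in place of $C$, supplies a matrix $G$ with $(8C^2k)^{-\gamma}I\preceq G\preceq I$ for which this has probability at most $\delta$. This proves \eqref{eq:fail}. The bounds on the condition numbers follow from $\kappa(W)\le\omega(8C^2k)^\gamma$ and $\kappa(I-\rho S)\le2n$.

For the last assertion, take $P=W^{1/2}$, $A=(I-\rho S)W^{-1/2}$ and $b=-e_0$. Now $H=\rho S$, the held vectors are the known vectors $z$, and $(Pz)^T(Pz')=z^TWz'$. The rest of the argument is unchanged.
\end{proof}

\begin{corollary}\label{cor:memory}
Both conclusions of Theorem \ref{thm:main} hold for
\begin{enumerate}
\item[(a)] every inner product method that holds at most $\sigma$ vectors and uses at most $T\le k^2/(2\sigma)$ products;
\item[(b)] the iterate $x_T$ of every windowed acceleration of depth $m$, provided that $T\le k^2/(4m+4)$.
\end{enumerate}
\end{corollary}
\begin{proof}
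By Lemma \ref{lem:count} and Example \ref{ex:window}, at most $k^2/2+1<k(k+3)/2$ inner products of each kind are needed to run the method.
\end{proof}

For $\sigma\to\infty$ and $\sigma/k\to0$, Theorem \ref{thm:upper} and Corollary \ref{cor:memory} show that the optimal number of products is $(1+o(1))\,k^2/(2\sigma)$.

\begin{remark}
In the systems above, the difference of two consecutive squared GMRES residual norms, up to step $k$, is a rational function of $G$ that is nonzero at $G=I$. Since Theorem \ref{thm:ls} gives a set of positive measure, we can choose $G$ so that these norms decrease strictly. By the equivalences in \cite{he}, full NGMRES (or full NGMRESr, in the second construction) then reaches the GMRES residual in $k$ steps. Corollary \ref{cor:memory} therefore also separates windowed accelerations from the full methods.
\end{remark}

\subsection{Well-conditioned case}

Theorem \ref{thm:main} allows the condition numbers to grow, and it allows the method to make considerable progress before it falls behind GMRES. Both features can be removed at the cost of logarithmic factors. We take $P=I$, so that the two kinds of residuals and inner products coincide, and we write $r_k^G$ for the GMRES residual.

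\begin{theorem}\label{thm:cond}
For every $\delta\in(0,1)$ there is a constant $c=c(\delta)>0$ with the following property. Let $0<\varepsilon\le1/2$, and let the positive integer $k$ satisfy $k\ge c^{-1}\ln^2(k/\varepsilon)$. Consider an inner product method that uses at most $T$ products and at most
\[
Q\le\frac{c\,k^2}{\ln^3(k/\varepsilon)}
\]
inner products. Then there is a system with $P=I$, $r_0\ne0$ and $\kappa(A)\le2$, whose order depends only on $k$, $T$ and $\varepsilon$, such that
\[
\|r_k^G\|\le\varepsilon\|r_0\|
\qquad\text{and}\qquad
\Pr\left[\|r\|\le\tfrac12\|r_0\|\right]\le\delta.
\]
\end{theorem}

By Lemma \ref{lem:count}, the theorem applies to a method with $\sigma$ vectors whenever $\sigma T+1\le ck^2/\ln^3(k/\varepsilon)$. The proof has two parts. First, we spread one ill-conditioned step over logarithmically many well-conditioned steps, keeping all inner products affine in $G$. Second, we show that a method able to halve the residual could be repeated to solve \eqref{eq:theta} approximately. The first part is the following lemma.

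\begin{lemma}\label{lem:embed}
Let $h\ge1$, $N\ge h+1$, $\Lambda\ge1$, and $L=2\lceil\log_2\Lambda\rceil+2$. To every symmetric $G$ of order $h+1$ with $\Lambda^{-1}I\preceq G\preceq I$ one can assign a matrix $A$ of order $NL$ and a vector $r_0$ such that:
\begin{enumerate}
\item[(a)] the singular values of $A$ lie in $[2^{-1/2},2^{1/2}]$;
\item[(b)] for any polynomials $\pi$ and $\psi$, the number $(\pi(A)r_0)^T\psi(A)r_0$ is a known affine function of $G$;
\item[(c)] if $\pi(t)=\sum_i\pi_it^i$ has degree less than $NL$ and $p=(\pi_0,\pi_L,\dots,\pi_{hL})^T$, then $\|\pi(A)r_0\|^2\ge p^TGp$, with equality when all other coefficients of $\pi$ vanish.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_0=\diag(G,I)$ have order $N$, and set
\[
V_j=V_0+2^{\,j-L/2}(I-V_0),\qquad j=1,\dots,L/2.
\]
Then $V_{L/2}=I$ and $V_j\preceq V_{j+1}\preceq2V_j$ for $0\le j<L/2$. For $j=0$, the upper bound uses $2^{1-L/2}\le\Lambda^{-1}$. Let $S$ now denote the cyclic shift on $\mathbb{R}^N$, and define
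\[
W_l=V_l\quad(0\le l\le L/2),\qquad W_l=S^TV_{L-l}S\quad(L/2\le l\le L).
\]
The two definitions agree at $l=L/2$. Each $W_l$ is affine in $G$, and
\begin{equation}\label{eq:chain}
\tfrac12W_l\preceq W_{l+1}\preceq2W_l\quad(0\le l<L),\qquad W_L=S^TW_0S.
\end{equation}

On $(\mathbb{R}^N)^L$, let $W=\diag(W_0,\dots,W_{L-1})$ and
\[
\Sigma(z_0,\dots,z_{L-1})=(Sz_{L-1},z_0,\dots,z_{L-2}).
\]
Set $\hat e=(e_0,0,\dots,0)$, $A=W^{1/2}\Sigma W^{-1/2}$ and $r_0=W^{1/2}\hat e$. Since $\Sigma^TW\Sigma=\diag(W_1,\dots,W_L)$, part (a) follows from \eqref{eq:chain}. The number in (b) equals $(\pi(\Sigma)\hat e)^TW\psi(\Sigma)\hat e$, which is affine in $G$.

For $0\le i<N$ and $0\le l<L$, the vector $\Sigma^{iL+l}\hat e$ equals $e_i$ in block $l$ and vanishes elsewhere. The first $h+1$ entries of $\pi(\Sigma)\hat e$ therefore form the vector $p$. Part (c) follows because $W$ is positive definite and block diagonal with leading block $G$.
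\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Let $\gamma=\gamma(1/4)$ be the constant of Theorem \ref{thm:ls}, and set
\[
\Lambda_0=(2k/\varepsilon^2)^\gamma,\quad \Lambda=16\Lambda_0^3,\quad
L=2\lceil\log_2\Lambda\rceil+2,\quad h=\lfloor k/L\rfloor,\quad N=k+T+2.
\]
Also set $K=\lceil\log_4\Lambda_0\rceil$, $R=\lceil2K/\delta\rceil$ and $\lambda=\ln(k/\varepsilon)\ge\ln2$. There is an absolute constant $c_1$ such that $L\le c_1\lambda$ and $R\le c_1\lambda/\delta$. If $c$ is small, the hypothesis on $k$ gives $k\ge L$, so $h\ge\max\{1,k/(2L)\}$. We write $\theta=\theta_{e_0}$.

Suppose that the conclusion fails for systems of order $NL$. Let $G'$ have order $h+1$ and satisfy $\Lambda^{-1}I\preceq G'\preceq I$. By Lemma \ref{lem:embed}(b), we can simulate the method on the system assigned to $G'$, with $b=-r_0$, using $Q$ measurements of $G'$. From its residual polynomial \eqref{eq:respoly}, part (c) extracts a vector $p'$ with $e_0^Tp'=1$ and $p'^TG'p'\le\|r\|^2$. Part (c) also gives $\|r_0\|^2=G'_{00}$ and, since $hL\le k$, $\|r_k^G\|^2\le\theta(G')$. Our supposition thus implies that
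\begin{equation}\label{eq:round}
\theta(G')\le\varepsilon^2G'_{00}
\quad\Longrightarrow\quad
\Pr\left[p'^TG'p'\le\tfrac14G'_{00}\right]>\delta.
\end{equation}

We now build a procedure for an arbitrary $G$ of order $h+1$ with $\Lambda_0^{-1}I\preceq G\preceq I$. It maintains a vector $p$ with $e_0^Tp=1$ and the value $\ell=p^TGp\le1$, starting from $p=e_0$. In each round, let
\[
E=I+(p-e_0)e_0^T,\qquad G'=\frac{E^TGE}{4\Lambda_0}.
\]
We have $E^{-1}=I-(p-e_0)e_0^T$ and $\|p-e_0\|\le\|p\|\le\sqrt{\Lambda_0}$. Hence $\|E^{\pm1}\|\le2\sqrt{\Lambda_0}$, and $\Lambda^{-1}I\preceq G'\preceq I$. Since $Ee_0=p$ and $e_0^TE=e_0^T$,
\[
G'_{00}=\frac{\ell}{4\Lambda_0},\qquad \theta(G')=\frac{\theta(G)}{4\Lambda_0}.
\]
Measurements of $G'$ are measurements of $G$. We run the simulation on $G'$ with a fresh seed, measure $(Ep')^TG(Ep')$, and replace $p$ by $Ep'$ if this lowers $\ell$.

By \eqref{eq:round}, as long as $\ell>\varepsilon^{-2}\theta(G)$, a round divides $\ell$ by at least four with conditional probability at least $\delta$. After $K$ such reductions we would have $\ell\le\Lambda_0^{-1}\le\theta(G)$. The expected number of rounds until $\ell\le\varepsilon^{-2}\theta(G)$ is therefore at most $K/\delta$. By Markov's inequality, $R$ rounds achieve this with probability at least $1/2$, for every such $G$.

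The procedure takes at most $1+R(Q+1)$ measurements. We apply Theorem \ref{thm:ls} with $h$, $\varepsilon^{-2}$ and $1/4$ in place of $k$, $C$ and $\delta$. It gives $1+R(Q+1)\ge h(h+3)/2$, and so
\[
Q+1\ge\frac{h^2}{2R}\ge\frac{\delta k^2}{8c_1^3\lambda^3}.
\]
On the other hand, if $c\le\ln2$, then $ck^2/\lambda^3\ge\lambda/c\ge1$, so $Q+1\le2ck^2/\lambda^3$. This is a contradiction for $c<\delta/(16c_1^3)$.
\end{proof}

\subsection{Auxiliary vectors}

Some methods use vectors from outside the Krylov space. Examples are shadow residuals, the rows of a sketching matrix, and coordinate vectors used to read individual entries. Such vectors do not help a deterministic method in the worst case. The proof is the standard resisting oracle argument \cite{ny}.

\begin{corollary}\label{cor:aux}
Allow a deterministic method on $\mathbb{R}^n$ to append, in addition, up to $s$ vectors whose entries it chooses as Borel functions of the observed values. Then Theorem \ref{thm:main}, Corollary \ref{cor:memory}(a) and Theorem \ref{thm:cond} remain valid, after an adjustment of $\gamma'$, for every order $n\ge n_0+s$. Here $n_0$ is the order of the system in the original statement.
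\end{corollary}
\begin{proof}
Given a system of order $n_0$, run the method formally on $\mathbb{R}^{n_0}\oplus\mathbb{R}^n$. On the second summand, take $A=P=I$ and a zero initial residual, and place all auxiliary vectors there. The second components of all vectors are then known. The first components define a deterministic inner product method that obeys the same resource bounds. Choose a system of order $n_0$ on which this method fails.

The run on that system uses at most $s$ auxiliary vectors. Embed $\mathbb{R}^{n_0}$ isometrically in their orthogonal complement in $\mathbb{R}^n$, and set $A=P=I$ on the orthogonal complement of the image. By induction on the operations, the actual run on this system observes the same values as the formal run. The GMRES residual norms are unchanged. Each norm of the returned residual is at least that of its first component, so the method fails here as well.

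The identity block preserves $\|B\|<1$ or $\|H\|<1$. It preserves the polynomial bounds in Theorem \ref{thm:main}, because $A^{\pm1}$ and $P^{\pm1}$ have polynomially bounded norms there. It preserves $\kappa(A)\le2$ by Lemma \ref{lem:embed}(a).
\end{proof}

\begin{remark}
Determinism cannot be dropped from the memory bound in Corollary \ref{cor:aux}. A Gaussian sketch with $O(k)$ rows preserves all norms on a fixed space of dimension $k+1$ up to a constant factor, with high probability. This is the principle behind sketched GMRES and sketched AA \cite{nt,bucci}. A method that can regenerate the rows from its seed may sketch each $M^i\bar r_0$ as it appears, solve the small problem, and form the solution in a second pass. In exact arithmetic, it needs at most $2k$ products and a bounded number of vectors. Corollary \ref{cor:aux} shows that, for large $n$, no deterministic choice of the $O(k)$ rows can replace the random one. The sketched method still evaluates order $k^2$ inner products, and we do not know whether this is necessary when random auxiliary vectors are allowed.
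\end{remark}

Table \ref{tab:summary} collects the bounds.

\begin{table}[H]
\footnotesize
\centering
\caption{Worst-case cost for inner product methods. The last row concerns systems with $P=I$, $\kappa(A)\le2$ and $\|r_k^G\|\le\varepsilon\|r_0\|$, under the assumptions of Theorem \ref{thm:cond}.}\label{tab:summary}
\begin{tabular}{l|l|c|c}
\hline
Goal & Bound & Inner products & Products with $\sigma$ vectors\\
\hline
$k$th GMRES iterate & upper & $k(k+3)/2$ & $k^2/(2(\sigma-3))+2k$\\
\hline
Within a factor $C$ of GMRES & lower & $k(k+3)/2$ & $k^2/(2\sigma)$\\
\hline
Halve the residual & lower & $\Omega(k^2/\ln^3(k/\varepsilon))$ & $\Omega(k^2/(\sigma\ln^3(k/\varepsilon)))$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For inner product methods, approximating the $k$th GMRES residual norm within any fixed factor takes, in the worst case, as many inner products as computing the iterate exactly. As a consequence, the number of products times the number of stored vectors must exceed $k^2/2$, and this is asymptotically sharp for $1\ll\sigma\ll k$. No change of the least-squares problem within this class can therefore extend the equivalence of windowed NGMRES and GMRES to general matrices, even approximately.

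Three questions remain open. In Theorem \ref{thm:main}, the iteration is contractive for one of the two residuals and accuracy is measured in the other. We have not proved the bound when both refer to the same norm. We have also not treated products with the transpose. They make the systems of Theorem \ref{thm:cond} easy, through the normal equations, but their effect on the bound of Theorem \ref{thm:main} is unknown. Finally, the number of inner products needed with random auxiliary vectors remains to be determined.

\begin{thebibliography}{99}
\bibitem{adler} J. Adler, Y. He, X. Hu and S. Lefebvre. A unified two-grid framework for Anderson acceleration and nonlinear GMRES. arXiv:2609.13091, 2026.
\bibitem{anderson} D. G. Anderson. Iterative procedures for nonlinear integral equations. \emph{J. ACM}, 12:547--560, 1965.
\bibitem{barth} T. Barth and T. Manteuffel. Multiple recursion conjugate gradient algorithms. Part I: Sufficient conditions. \emph{SIAM J. Matrix Anal. Appl.}, 21:768--796, 2000.
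\bibitem{bmv} B. Beckermann, C. Mertens and R. Vandebril. On a fast Arnoldi method for BML matrices. arXiv:1702.00671, 2017.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020.
\bibitem{bucci} A. Bucci and F. Durastante. An equivalence result for sketched Anderson acceleration and sketched GMRES. arXiv:2607.04904, 2026.
\bibitem{chen} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
\bibitem{fm} V. Faber and T. Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. \emph{SIAM J. Numer. Anal.}, 21:352--362, 1984.
\bibitem{grcar} J. F. Grcar. Operator coefficient methods for linear equations. Sandia report SAND89-8691, 1989; arXiv:1203.2390.
\bibitem{gps} A. Greenbaum, V. Pt\'ak and Z. Strako\v s. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 17:465--469, 1996.
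\bibitem{greifhe} C. Greif and Y. He. Convergence properties of nonlinear GMRES applied to linear systems. Preprint, 2025.
\bibitem{he} Y. He. Properties of nonlinear GMRES applied to the preconditioned Richardson iteration. arXiv:2603.25983, 2026.
\bibitem{herebholz} Y. He and L. Rebholz. On a blended Anderson/NGMRES acceleration for the Navier--Stokes Picard iteration: convergence analysis and adaptive depth selection. arXiv:2605.17664, 2026.
\bibitem{liesen} J. Liesen and Z. Strako\v s. On optimal short recurrences for generating orthogonal Krylov subspace bases. \emph{SIAM Rev.}, 50:485--503, 2008.
\bibitem{muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{nt} Y. Nakatsukasa and J. A. Tropp. Fast and accurate randomized algorithms for linear systems and eigenvalue problems. \emph{SIAM J. Matrix Anal. Appl.}, 45:1183--1214, 2024.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
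\bibitem{rabin} M. O. Rabin. Solving linear equations by means of scalar products. In \emph{Complexity of Computer Computations}, pages 11--20. Plenum, 1972.
\bibitem{rv} L. Rademacher and S. Vempala. Dispersion of mass and the complexity of randomized geometric algorithms. \emph{Adv. Math.}, 219:1037--1069, 2008.
\bibitem{rwz} C. Rashtchian, D. P. Woodruff and H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. In \emph{APPROX/RANDOM}, 2020.
\bibitem{saadschultz} Y. Saad and M. H. Schultz. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. \emph{SIAM J. Sci. Stat. Comput.}, 7:856--869, 1986.
\bibitem{walkerni} H. F. Walker and P. Ni. Anderson acceleration for fixed-point iterations. \emph{SIAM J. Numer. Anal.}, 49:1715--1735, 2011.
\bibitem{washio} T. Washio and C. W. Oosterlee. Krylov subspace acceleration for nonlinear multigrid schemes. \emph{Electron. Trans. Numer. Anal.}, 6:271--290, 1997.
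\end{thebibliography}

\end{document}
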